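\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Nin}{N^-}
\newcommand{\Av}{\mathsf{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Consideration Circuits of Unbounded Depth:\\ A Critical Taste Norm for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consideration circuits are multi-stage choice models built from multinomial logit (MNL) units, and their cost has been measured by the largest taste-vector norm. We ask whether a bound on this norm alone, with no limit on depth, width, or routing biases, makes the model learnable. The answer is an exact threshold. For features in the unit ball, circuits with tastes of norm at most $\kappa$ are learnable if and only if $\kappa\tanh\kappa\le1$, that is, $\kappa\le\kappa^*=1.1996\ldots$. Below $\kappa^*$, every circuit is within $\epsilon$ of a single softmax over one fixed menu-dependent feature map, with coefficient norm polynomial in $1/\epsilon$. A convex learner therefore competes with all such circuits in polynomial time, using a number of observations that is independent of depth, width, feature dimension, and menu size. Above $\kappa^*$, sample complexity is exponential in depth, already for two-item menus with one attribute. We also determine the order of the transition. As $\kappa\downarrow\kappa^*$, the minimax excess negative log-likelihood that no amount of data removes is $\Theta(\sqrt{\kappa-\kappa^*})$ for arbitrary data, and $\Theta(\kappa-\kappa^*)$ for data generated by a circuit.
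\end{abstract}

\section{Introduction}
\label{sec:intro}

Flexible choice models can have far more parameters than a data set can identify. Mixed logit allows arbitrarily many latent tastes \citep{mcfadden2000}, and neural models allow arbitrarily many hidden units. Prediction guarantees for large models therefore often control the size of the parameters instead of their number \citep{bartlett1998}. \citet{xiao2026} recently introduced \emph{consideration circuits}, in which MNL units choose among the probability-weighted feature summaries of earlier units. They measure a circuit by its largest taste-vector norm and leave width and routing biases free. They prove that added stages can sharply reduce the norm needed to fit a choice table. They also report that test loss barely changes as their circuits grow from $311$ to $44{,}167$ parameters.

This raises the question of what the taste norm controls when depth is free as well. Does a bound on it limit the capacity of the model, or can many weak stages imitate a strong one? Layer-by-layer estimates do not decide the matter. A single unit can expand perturbations however small its taste is (\S\ref{sec:stability}), so these estimates grow exponentially with depth at every positive norm.

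We show that both outcomes occur, and we locate the boundary between them. Normalize features to the unit ball. Bound source tastes by $\kappa_0$ and interior tastes by $\kappa_1$ (\S\ref{sec:model}). The behavior of the class is governed by
\[
  \rho=\kappa_1\tanh\kappa_0 .
\]
It is learnable exactly when $\rho\le1$, in every feature dimension (\S\ref{sec:threshold}). Three contributions make up this result.

\begin{itemize}
\item \textbf{Efficient learning below the threshold.}
For $\rho<1$, circuits of every size are approximated by a single softmax whose utilities lie in one explicit kernel space. Stochastic gradient descent in this space attains excess negative log-likelihood (NLL) $O(n^{-\alpha})$ from $n$ observations. The constants depend only on $\kappa_0$ and $\kappa_1$.

\item \textbf{Unbounded capacity above the threshold.}
For $\rho>1$, three interior units form an amplifier that turns any small imbalance, on repetition, into a fixed margin. Circuits of depth $O(\log N)$ then realize every sign pattern on $N$ binary menus with a margin independent of $N$.

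\item \textbf{The order of the transition.}
As $n\to\infty$, the minimax excess NLL converges to $\Theta(\sqrt{(\rho-1)_+})$ in general, and to $\Theta((\rho-1)_+)$ when the model is correctly specified. In particular, the critical class is learnable.
\end{itemize}

\subsection{Related Work}

\paragraph{Consideration circuits.}
The model and the norm budget are due to \citet{xiao2026}. Their theorems concern approximation on a fixed finite menu family, at depth at most four, with a norm that grows as the error vanishes. We fix the norm and let the depth and the menu family grow. We know of no earlier sample-complexity result for this model.

\paragraph{Norm-based capacity control.}
The standard norm-based bounds for feedforward networks scale with a product of layer norms \citep{neyshabur2015,bartlett2017}, as do those for transformers \citep{edelman2022}. The closest results are the size-independent bounds of \citet{golowich2018}, which require such a product to stay bounded. We impose a bound on each unit separately, allow every unit to be expansive, and find the exact norm at which size-independent learning fails.

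\paragraph{Learning with kernels.}
The strategy of embedding a nonconvex class in a kernel ball comes from \citet{shalev2011}. \citet{zhang2016} extend it to networks of constant depth, with a kernel and a norm bound that depend on the depth. Our kernel and norm bound do not. To pass from a Taylor expansion at zero norm to the whole range $\rho<1$, we use the interpolation method of \citet{barvinok2016}. What is new is the proof that both the expansion and the region of analyticity are uniform over all circuits.

\paragraph{Contraction and amplification.}
\citet{asadi2017} observe that the Boltzmann-weighted mean, a scalar case of our interior unit, can be expansive and can create several fixed points. Restoring a weak signal by repeated gates goes back to \citet{vonneumann1956}, and random deep networks have an order-to-chaos transition \citep{poole2016}. Our threshold is a worst-case statement over all graphs and parameters. The factor $\tanh\kappa_0$ is the contraction coefficient of \citet{birkhoff1957}; see \citet{cohen2023} for its total-variation form.

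\section{Preliminaries}
\label{sec:prelim}

A \emph{menu} is a tuple $X=(x_1,\ldots,x_B)$ of vectors in $\R^d$ with $\|x_j\|\le1$. Features of norm at most $R$ reduce to this case after multiplying all taste bounds by $R$. A \emph{choice model} $P$ gives the probability $P(i\mid X)$ of each item.

An observation is a pair $(X,I)$ consisting of a menu and a chosen item. Its law $\cD$ is arbitrary, except that we assume bounded menu sizes so that losses are finite. This bound does not enter our risk estimates. The NLL of $P$ is $L_\cD(P)=\E[-\log P(I\mid X)]$. A \emph{learner} maps $n$ independent observations to a choice model $\widehat P$, which need not be a circuit. The \emph{minimax excess NLL} of a class $\cC$ is
\[
  \cE_n=\inf_{\text{learners}}\ \sup_{d,\,\cD}\
  \Bigl\{\E L_\cD(\widehat P)-\inf_{P\in\cC}L_\cD(P)\Bigr\}.
\]
We write $\cE_n^0$ for the same quantity when the conditional law of $I$ given $X$ must belong to $\cC$. Both sequences are nonincreasing, with limits $\cE_\infty\ge\cE^0_\infty\ge0$. The class is \emph{learnable} if $\cE_\infty=0$.

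\section{The Norm-Bounded Consideration Circuit}
\label{sec:model}

Following \citet{xiao2026}, a \emph{consideration circuit} is a finite directed acyclic graph with a unique sink, a taste $w_v\in\R^d$ at each vertex, and a bias $b_{uv}\in\R$ on each edge. Let $\Nin(v)$ be the set of predecessors of $v$. On a menu $X$, each vertex has a distribution $p_v$ over the items and a summary $x(v)=\sum_jp_v(j)x_j$, given by
\begin{align*}
  \text{source } s:\quad & p_s(j)\propto\exp(w_s^\top x_j),\\
  \text{interior } v:\quad & q_v(u)\propto\exp\bigl(w_v^\top x(u)+b_{uv}\bigr),
  \qquad p_v=\textstyle\sum_{u\in\Nin(v)}q_v(u)\,p_u .
\end{align*}
The distribution at the sink is the output $P(\cdot\mid X)$.

\begin{definition}[Norm-bounded circuits]
For $\kappa_0,\kappa_1>0$, the class $\cC(\kappa_0,\kappa_1)$ contains all circuits with $\|w_s\|\le\kappa_0$ at sources and $\|w_v\|\le\kappa_1$ at interior vertices. Depth, width, and biases are unrestricted. We put $\rho=\kappa_1\tanh\kappa_0$.
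\end{definition}

The budget of \citet{xiao2026} is the case $\kappa_0=\kappa_1=\kappa$. It is convenient to work with the normalized probabilities $r_v(i,X)=B\,p_v(i)$. Every $p_v$ is a mixture of source distributions, so
\begin{equation}
  e^{-2\kappa_0}\le r_v(i,X)\le e^{2\kappa_0}.
  \label{eq:r-range}
\end{equation}

\paragraph{What lies below the threshold.}
If $\kappa_1\le1$, then $\rho<1$ for every $\kappa_0$. Every finite mixture of MNLs therefore lies in a class with $\rho<1$. So do some models that violate regularity. Take three non-collinear items and two sharp sources, one ranking $2\succ1\succ3$ and the other ranking $3$ first. Give the sink an arbitrarily small taste $w$ with $w^\top x_1>w^\top x_2$. In the limit of sharp sources, adding item $2$ to the menu $\{1,3\}$ raises the log-odds of item $3$ by $w^\top(x_1-x_2)>0$.

\section{Structural Results}
\label{sec:results}

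We first state the learning threshold. We then give the three structural facts behind it: stability under changes of the menu, approximation by a single softmax, and amplification. All proofs are in the appendix.

\subsection{A Critical Taste Norm}
\label{sec:threshold}

\begin{theorem}[Learning threshold]
\label{thm:main}
The class $\cC(\kappa_0,\kappa_1)$ is learnable if and only if $\rho\le1$. More precisely:
\begin{enumerate}
\item[(a)] If $\rho<1$, then $\cE_n\le Cn^{-\alpha}$, where $C,\alpha>0$ depend only on $\kappa_0,\kappa_1$.
\item[(b)] For every $\bar\kappa$ there are $c,C>0$ such that, for all $\kappa_0,\kappa_1\le\bar\kappa$,
\[
  c\sqrt{(\rho-1)_+}\le\cE_\infty\le C\sqrt{(\rho-1)_+},
  \qquad
  c\,(\rho-1)_+\le\cE^0_\infty\le C\,(\rho-1)_+ .
\]
\end{enumerate}
One learner, which does not know $\kappa_0$ or $\kappa_1$, attains all the upper bounds. On menus of size at most $B$, it uses $O(n^2B^2d)$ arithmetic operations and scalar function evaluations. The lower bounds hold at each $n$ with $d=1$, $B=2$, and circuits of depth $O_{\kappa_0,\kappa_1}(\log 2n)$.
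\end{theorem}

With a common budget $\kappa$, the threshold is the root $\kappa^*=1.1996\ldots$ of $\kappa\tanh\kappa=1$. For fixed $\kappa>\kappa^*$, reaching a sufficiently small constant excess NLL against circuits of depth $k$ takes $e^{\Omega(k)}$ observations. For fixed $\kappa<\kappa^*$, the number of observations needed is bounded in $k$.

\subsection{Stability at Every Depth}
\label{sec:stability}

Let $\omega(t)$ be the supremum of $|\log P(i\mid X)-\log P(i\mid X')|$ over all $P\in\cC(\kappa_0,\kappa_1)$, all items $i$, and all menus of equal size with $\max_j\|x_j-x_j'\|\le t$.

\begin{theorem}[Stability]
\label{thm:stability}
\textnormal{(a)} If $\rho<1$, then $\omega(t)\le Ct$, where $C$ depends only on $\kappa_0,\kappa_1$.
\textnormal{(b)} If $\kappa_0,\kappa_1\le\bar\kappa$, then $\omega(t)\le C\sqrt{t+(\rho-1)_+}$, where $C$ depends only on $\bar\kappa$.
\end{theorem}

The units themselves are not contractions. Consider two equally weighted predecessors with summaries $\pm ae_1$, and a taste $\kappa_1e_2$. Infinitesimal perturbations $e_1\pm\kappa_1ae_2$ of the inputs produce the output perturbation $(1+\kappa_1^2a^2)e_1$. This is an expansion by $\sqrt{1+\kappa_1^2a^2}>1$.

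However, a unit can expand a perturbation only by mixing summaries that differ, and such mixing lowers the mean squared distance to the center of a ball containing the source summaries. We show that a weighted sum of the squared perturbation and this squared distance stays bounded. The argument works when $\kappa_1$ times the radius of the ball is below one, and that radius is at most $\tanh\kappa_0$. Part (b) requires a quartic correction, which accounts for the saturation of the softmax.

\subsection{Approximation by a Single Softmax}
\label{sec:kernel}

Stability alone would give a sample complexity exponential in $Bd$. To remove this dependence, define
\[
  \Lambda(t)=\sum_{l\ge0}\frac{t^l}{4^l(l+1)^2},
  \qquad
  \bar k(X,X')=\frac1{BB'}\sum_{j,j'}\Lambda(x_j^\top x'_{j'}).
\]
Let $\cH$ be the reproducing kernel Hilbert space, on item--menu pairs, of
\begin{equation}
  \cK\bigl((i,X),(i',X')\bigr)=\Lambda(x_i^\top x'_{i'})\,\Lambda\bigl(\bar k(X,X')\bigr).
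  \label{eq:kernel}
\end{equation}
Since $|\Lambda|\le5/4$ on $[-2,2]$, we have $|\cK|\le2$. A real function $f\in\cH$ defines the single-softmax model $P_f(i\mid X)\propto e^{f(i,X)}$, whose NLL is convex in $f$.

\begin{theorem}[Single-softmax approximation]
\label{thm:kernel}
Let $\rho<1$. There are $C,\nu>0$, depending only on $\kappa_0,\kappa_1$, such that for every $P\in\cC(\kappa_0,\kappa_1)$ and $0<\epsilon\le1$, some real $f\in\cH$ satisfies
\[
  \|f\|_\cH\le C\epsilon^{-\nu},
  \qquad
  \sup_{i,X}\bigl|f(i,X)-\log\bigl(B\,P(i\mid X)\bigr)\bigr|\le\epsilon .
\]
\end{theorem}

The proof evaluates the circuit on $zX$ for a complex scalar $z$. Near $z=0$, a small ball of $\cH$ is preserved by every unit, because the gain from averaging in a Hilbert norm absorbs the nonlinearity. The stability argument then continues the circuit analytically to $z=1$.

\subsection{Amplification}
\label{sec:amplification}

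\begin{theorem}[Arbitrary patterns at a fixed norm]
\label{thm:shatter}
Let $\rho>1$ and $\gamma=\sqrt{3(\rho-1)}/(4\kappa_1)$. For every $N\ge2$, there are distinct scalar menus $X_i=(a_i,-a_i)$ and numbers $\gamma_i\in[\gamma,\frac12]$, $i=1,\ldots,N$, with the following property. For each $\chi\in\{\pm1\}^N$, some $P_\chi\in\cC(\kappa_0,\kappa_1)$ of depth $O_{\kappa_0,\kappa_1}(\log N)$ satisfies
\[
  \Bigl(1-\frac1{2N}\Bigr)\gamma_i
  \le\chi_i\Bigl(P_\chi(1\mid X_i)-\frac12\Bigr)\le\gamma_i
  \qquad\text{for all } i .
\]
\end{theorem}

The amplifier uses units whose tastes oppose their sources. One unit mixes the current summary with the highest source summary while preferring low values. Raising the current summary makes it less attractive to this unit, which shifts weight toward the high source. A second unit does the reverse, and a third averages the two. When $\rho>1$, the shift in weight exceeds the dilution caused by mixing, and the balanced state becomes unstable.

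\section{Conclusion}

The taste norm controls the capacity of consideration circuits up to an exact critical value. Below it, one convex model competes with circuits of every depth. Above it, depth supplies unlimited capacity, so distribution-free guarantees need a further restriction. The critical value is small and our lower bounds are worst-case, so these results do not by themselves explain the empirical robustness reported by \citet{xiao2026}. We have not determined the best exponent $\alpha$ or the rate of learning at $\rho=1$.

\appendix

\section{Proofs for Section~\ref{sec:results}}

For any center $o\in\R^d$, the \emph{scaled summaries} $y_v=\kappa_1(x(v)-o)$ satisfy, at each interior vertex,
\begin{equation}
  y_v=\frac{\sum_{u\in\Nin(v)}e^{b_{uv}+w^\top y_u}\,y_u}{\sum_{u\in\Nin(v)}e^{b_{uv}+w^\top y_u}},
  \qquad w=w_v/\kappa_1,\quad\|w\|\le1 .
  \label{eq:rec}
\end{equation}
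We compare two evaluations of this recursion, $y$ and $y'=y+\delta$, which start from different source values. The evaluation $y$ is always real, so it stays in any ball containing its source values. Where stated, $\delta$ may be complex. At an interior vertex $v$, write $\E_q$ for the average over predecessors under the routing weights $q=q_v$ of the evaluation $y$, and put
\[
  \bar\delta=\E_q\delta_u,\qquad
  \sigma_\delta^2=\E_q\|\delta_u-\bar\delta\|^2,\qquad
  \sigma_y^2=\E_q\|y_u-y_v\|^2 .
\]

\subsection{Two estimates for single units}

\begin{lemma}[Source radius]
\label{lem:radius}
On any menu, the source summaries lie in a ball of radius $\tanh\kappa_0$. Thus $o$ can be chosen so that $\|y_s\|\le\rho$ at every source.
\end{lemma}

\begin{proof}
Suppose that $\log(p/p')$ has oscillation (maximum minus minimum) at most $4\kappa_0$, for two positive probability vectors $p,p'$. The log-odds of any event then differ by at most $4\kappa_0$. The logistic function increases by at most $\tanh\kappa_0$ on an interval of that length, so the total variation distance between $p$ and $p'$ is at most $\tanh\kappa_0$.

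Draw a source $S$ from any distribution, and then an item $J$ from $p_S$. The log cross-ratios of the joint law are
\[
  (w_s-w_{s'})^\top(x_j-x_{j'})\le4\kappa_0 .
\]
By the first paragraph, both $T\phi=\E[\phi(J)\mid S]$ and its adjoint $T^*\psi=\E[\psi(S)\mid J]$ contract oscillation by the factor $\tanh\kappa_0$. Every eigenvalue of the self-adjoint operator $T^*T$ on mean-zero functions is therefore at most $\tanh^2\kappa_0$. Hence $\Var(T\phi)\le\tanh^2\kappa_0\,\Var(\phi)$. Summing over the coordinates of $x_J$ gives
\[
  \E\|x(S)-\E x(S)\|^2\le\tanh^2\kappa_0 .
\]
The center of the smallest ball enclosing the source summaries is a convex combination of summaries on its boundary. When $S$ has these weights, the left side equals the squared radius.
\end{proof}

\begin{lemma}[One interior unit]
\label{lem:step}
Suppose $\|y_u\|\le2$ and $\|\delta_u\|\le1/4$ at all predecessors of $v$, where $\delta_u$ may be complex. Then the denominator defining $y'_v$ is nonzero, and
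\[
  \|\delta_v-\bar\delta\|\le\sigma_y\sigma_\delta+8\sigma_\delta^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi_u=w^\top(\delta_u-\bar\delta)$ and $Z=\E_qe^{\xi_u}$. Then $|\xi_u|\le1/2$, $\E_q\xi_u=0$, and $\E_q|\xi_u|^2\le\sigma_\delta^2\le1/16$. Since $|e^{\xi_u}-1-\xi_u|\le|\xi_u|^2$,
\begin{equation}
  |Z-1|\le\sigma_\delta^2 .
  \label{eq:Z}
\end{equation}
In particular $Z\ne0$, and $1/|Z|\le1+2\sigma_\delta^2$. The vectors $g_u=(y_u-y_v)+(\delta_u-\bar\delta)$ have mean zero and norm at most $4.5$, and $\delta_v-\bar\delta=\E_q[e^{\xi_u}g_u]/Z$. By Cauchy--Schwarz,
\[
  \|\E_q[e^{\xi_u}g_u]\|
  \le\|\E_q[\xi_ug_u]\|+4.5\,\sigma_\delta^2
  \le\sigma_y\sigma_\delta+5.5\,\sigma_\delta^2<1 .
\]
Division by $|Z|$ adds at most $2\sigma_\delta^2$.
\end{proof}

\subsection{Two invariant sets}

\begin{lemma}[Below the threshold]
\label{lem:sub}
For $0<\varrho<1$ there are $c_\varrho,C_\varrho>0$ with the following property. Suppose $\|y_s\|\le\varrho$ and $\|\delta_s\|\le\tau\le c_\varrho$ at all sources, where $\delta_s$ may be complex. Then all denominators in the evaluation $y'$ are nonzero, and $\|\delta_v\|\le C_\varrho\tau$ at every vertex.
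\end{lemma}

\begin{proof}
Assume $\tau>0$. Put $\varrho_1=(1+\varrho)/2$ and $\eta=\tau/\sqrt{\varrho_1^2-\varrho^2}$. Choose $c_\varrho$ so that $\eta\le(\varrho_1^{-1}-1)/16$; in particular $\eta\le1/16$. We prove by topological induction that
\begin{equation}
  \|\delta_v\|^2+\eta^2\|y_v\|^2\le\eta^2\varrho_1^2 .
  \label{eq:ellipsoid}
\end{equation}
This holds at the sources. At an interior vertex, let $h=\eta\sqrt{\varrho_1^2-\|y_v\|^2}\in(0,\eta\varrho_1]$. Averaging \eqref{eq:ellipsoid} over the predecessors gives $\|\bar\delta\|^2\le h^2-\sigma_\delta^2-\eta^2\sigma_y^2$. Therefore
\[
  h-\|\bar\delta\|
  \ge\frac{\sigma_\delta^2+\eta^2\sigma_y^2}{2\eta\varrho_1}
  \ge\sigma_y\sigma_\delta+\frac{\varrho_1^{-1}-1}{2\eta}\,\sigma_\delta^2
  \ge\sigma_y\sigma_\delta+8\sigma_\delta^2 .
\]
Lemma~\ref{lem:step} now gives $\|\delta_v\|\le h$, which is \eqref{eq:ellipsoid}.
\end{proof}

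\begin{lemma}[Near the threshold]
\label{lem:crit}
Let $0<\tau\le10^{-9}$. Suppose both evaluations are real, with $\|y_s\|,\|y'_s\|\le1+\tau$ and $\|\delta_s\|\le\tau$ at all sources. Then $\|\delta_v\|\le200\sqrt\tau$ at every vertex.
\end{lemma}

\begin{proof}
Put $h=200\sqrt\tau$ and $\beta=10\tau=h^2/4000$, so that $h^2\le4\cdot10^{-5}$. All midpoints $m_v=(y_v+y'_v)/2$ lie in the ball $\|m\|\le2$. On this ball define
\[
  g(m)=(1+\beta)\|m\|^2-2\beta\|m\|^4,
  \qquad
  \Phi(m,\delta)=\|\delta\|^2/h^2+g(m).
\]
Write $\mu=\|m\|$. The function $g$ is increasing in $\mu$, with $g(m)\ge(1-8\beta)\mu^2$ and $\|\nabla g(m)\|\le4\mu$. It therefore suffices to prove that $\Phi(m_v,\delta_v)\le1$ at every vertex. At a source,
\[
  \Phi\le\tau+(1+\beta)(1+\tau)^2-2\beta\le1-\beta+4\tau\le1 .
\]

\emph{Convexity.} For an increment $M$ of length $D$,
\[
  \|m+M\|^4-\mu^4-4\mu^2m^\top M
  =2\mu^2D^2+(2m^\top M+D^2)^2\le10\mu^2D^2+2D^4 .
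\]
Hence, whenever $m$ and $m+M$ lie in the ball,
\begin{equation}
  g(m+M)-g(m)-\nabla g(m)^\top M
  \ge D^2(1+\beta-20\beta\mu^2-4\beta D^2)\ge0.9D^2 .
  \label{eq:bregman}
\end{equation}
In particular, $\Phi$ is convex.

\emph{Reduction to a thin shell.} Fix an interior vertex whose predecessors satisfy $\Phi\le1$. Hold its inputs fixed and scale its taste continuously from $0$ to $w$. At taste $0$, both evaluations use the same routing weights, so the output satisfies $\Phi\le1$ by convexity. By continuity, it is enough to show that no taste of norm at most $1$ yields an output $(m,\delta)$ with
\[
  1<\Phi(m,\delta)\le1+\beta/2 .
\]
Suppose that a taste $w$ does. With $k=\|\delta\|/h$, we then have
\begin{equation}
  k^2\le1+\beta/2-(1-8\beta)\mu^2 .
  \label{eq:k}
\end{equation}

\emph{Balance equations.} Let $M_u=m_u-m$, $A_u=\delta_u-\delta$, and $\xi_u=w^\top A_u$. The routing weights of $y'$ are proportional to $q(u)e^{\xi_u}$. The two evaluations of \eqref{eq:rec} thus read
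\[
  \sum_uq(u)(M_u-A_u/2)=0,
  \qquad
  \sum_uq(u)e^{\xi_u}(M_u+A_u/2)=0 .
\]
Put $n_u=q(u)(1+e^{\xi_u})$ and $T_u=\tanh(\xi_u/2)$. Adding and subtracting gives
\[
  \sum_un_uM_u=-\frac12\sum_un_uT_uA_u,
  \qquad
  \sum_un_uA_u=-2\sum_un_uT_uM_u .
\]
Let $G_u$ be the left side of \eqref{eq:bregman} with $M=M_u$. Expand $\Phi$ around the output, and substitute these identities in the linear terms:
\begin{equation}
\begin{split}
  0&>\sum_un_u\bigl[\Phi(m_u,\delta_u)-\Phi(m,\delta)\bigr]\\
  &=\sum_un_u\Bigl[\frac{\|A_u\|^2}{h^2}-\frac{4T_u\,\delta^\top M_u}{h^2}
     -\frac{T_u}{2}\nabla g(m)^\top A_u+G_u\Bigr].
\end{split}
\label{eq:balance}
\end{equation}

\emph{Each bracket in the last line is nonnegative.} Fix $u$, and put $D=\|M_u\|$ and $t=2|T_u|/h$. We have
\[
  \|A_u\|\ge|\xi_u|=2\operatorname{artanh}|T_u|\ge ht+h^3t^3/12 .
\]
Also $|T_u\nabla g(m)^\top A_u|/2\le\mu\|A_u\|^2$. The bracket is therefore at least
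\[
  (1-h^2\mu)\Bigl(t^2+\frac{h^2t^4}{6}\Bigr)-2ktD+D^2(1+\beta-20\beta\mu^2-4\beta D^2).
\]
If $D\ge3t$, then $2ktD\le0.9D^2$ by \eqref{eq:k}, and the expression is nonnegative by \eqref{eq:bregman}. If $D<3t$, then $4\beta D^4\le0.081\,h^2t^4\le(1-h^2\mu)h^2t^4/6$, so the two quartic terms can be dropped. What remains is a quadratic form in $(t,D)$. It is nonnegative because
\begin{align*}
  (1-h^2\mu)(1+\beta-20\beta\mu^2)
  &\ge1+\beta-20\beta\mu^2-2h^2\mu\\
  &\ge1+\beta-2h^4-(\tfrac12+20\beta)\mu^2\ \ge\ k^2 ,
\end{align*}
where the last step uses \eqref{eq:k}, $2h^4\le\beta/2$, and $28\beta\le1/2$. This contradicts \eqref{eq:balance}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

Start a random walk at the sink, and move from each interior vertex $v$ to a predecessor drawn from $q_v$. If $\pi$ is the law of the source at which the walk stops, then the circuit outputs $\sum_s\pi_sp_s$. Let $\pi'$ be the corresponding law for the second evaluation.

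\begin{lemma}[From summaries to mixture weights]
\label{lem:weights}
Suppose both evaluations are real, with $\|y_v\|\le2$ and $\|\delta_v\|\le h\le1/64$ at every vertex. Then $\|\pi-\pi'\|_1\le9h$.
\end{lemma}

\begin{proof}
Sums below run over the interior vertices visited by the first walk. Along this walk $y_v$ is a martingale, so $\E\sum\sigma_y^2\le4$. By Lemma~\ref{lem:step},
\[
  \|\delta_v\|^2-\|\bar\delta\|^2
  \le2h(\sigma_y\sigma_\delta+8\sigma_\delta^2)
  \le\tfrac12\sigma_\delta^2+4h^2\sigma_y^2 .
\]
Equivalently, $\E_q\|\delta_u\|^2-\|\delta_v\|^2\ge\frac12\sigma_\delta^2-4h^2\sigma_y^2$. The expected sum of the left side telescopes and is at most $h^2$. Hence $\E\sum\sigma_\delta^2\le34h^2$.

In the notation of \eqref{eq:Z}, $\KL(q_v\|q'_v)=\log Z\le\sigma_\delta^2$. By the chain rule, the divergence between the laws of the two walks is at most $34h^2$. Pinsker's inequality gives $\|\pi-\pi'\|_1\le\sqrt{68}\,h$.
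\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We may assume $0<t\le2$. Move linearly from $X$ to $X'$. The derivative of a source summary is $\E\dot x_J+\Cov(x_J,w_s^\top\dot x_J)$ with $J\sim p_s$, which has norm at most $(1+\kappa_0)t$. Thus $\|\delta_s\|\le\kappa_1(1+\kappa_0)t$. Also, each $\log r_s$ changes by at most $2\kappa_0t$.

Choose $o$ by Lemma~\ref{lem:radius} for the menu $X$. For (a), Lemma~\ref{lem:sub} gives $\|\delta_v\|\le h$ with $h=C_\rho\kappa_1(1+\kappa_0)t$, provided $t$ is small. For (b), put $\tau=(\rho-1)_++\kappa_1(1+\kappa_0)t$. Lemma~\ref{lem:crit} gives $\|\delta_v\|\le h$ with $h=200\sqrt\tau$, provided $\tau\le10^{-9}$. In either case, Lemma~\ref{lem:weights} and \eqref{eq:r-range} yield
\[
  |\log P(i\mid X)-\log P(i\mid X')|\le2\kappa_0t+9e^{4\kappa_0}h .
\]
When the smallness conditions fail, use the bound $\omega\le4\kappa_0$ from \eqref{eq:r-range} and enlarge $C$.
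\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

In this subsection, constants depend only on $\kappa_0$ and $\kappa_1$, and $\cH$ has complex scalars. Write $k_1\preceq k_2$ if $k_2-k_1$ is a positive semidefinite kernel. We use two facts from \citet{aronszajn1950}. First, if $k_1\preceq c^2k_2$, then $\|f\|_{k_2}\le c\|f\|_{k_1}$. Second, $\|fg\|_{k_1k_2}\le\|f\|_{k_1}\|g\|_{k_2}$. Define
\[
  \ell_w(i,X)=w^\top x_i,
  \qquad
  (\Av f)(i,X)=\frac1B\sum_jf(j,X).
\]

\begin{lemma}[Closure properties of $\cH$]
\label{lem:algebra}
For all $f,g\in\cH$ and $w\in\R^d$,
\[
  \|1\|_\cH\le1,\qquad
  \|\ell_w\|_\cH\le4\|w\|,\qquad
  \|fg\|_\cH\le16\|f\|_\cH\|g\|_\cH,\qquad
  \|\Av f\|_\cH\le4\|f\|_\cH .
\]
\end{lemma}

\begin{proof}
The Taylor coefficients of $t\Lambda(t)$ are at most those of $16\Lambda(t)$. The same holds for $\Lambda(t)^2$, because
\[
  \sum_{j=0}^l\frac1{(j+1)^2(l-j+1)^2}\le2\cdot\frac{4}{(l+2)^2}\cdot\frac{\pi^2}6\le\frac{16}{(l+1)^2}.
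\]
Sums and products of positive semidefinite kernels are positive semidefinite. So \eqref{eq:kernel} gives $1\preceq\cK$, $x_i^\top x'_{i'}\preceq16\cK$, and $\cK^2\preceq256\cK$, which prove the first three bounds.

Finally, $\Av f(i,X)$ is the inner product of $f$ with $B^{-1}\sum_j\cK(\cdot,(j,X))$. These vectors have Gram kernel $\bar k\Lambda(\bar k)$, so $\Av f$ has norm at most $\|f\|_\cH$ for that kernel. The last bound follows from $\bar k\Lambda(\bar k)\preceq16\Lambda(\bar k)\preceq16\cK$.
\end{proof}

Thus $\cH$ is a unital Banach algebra up to an equivalent norm. Exponentials, as well as inverses and logarithms near $1$, are given by their power series and agree with the pointwise operations.

\begin{lemma}[Expansion at zero]
\label{lem:origin}
There is $z_0\in(0,1]$ such that every vertex $v$ of every circuit in $\cC(\kappa_0,\kappa_1)$ has a holomorphic map $z\mapsto r_v^z\in\cH$ on $|z|<z_0$ with
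\[
  \|r_v^z-1\|_\cH\le1/32,
  \qquad
  r_v^z(i,X)=r_v(i,zX)\ \text{ for real } z .
\]
Consequently, $\log r_v^z$ is holomorphic with $\|\log r_v^z\|_\cH\le1$.
\end{lemma}

\begin{proof}
At a source, set $r_s^z=\exp(z\ell_{w_s})/\Av\exp(z\ell_{w_s})$. By Lemma~\ref{lem:algebra}, this is holomorphic for small $z$, with $\|r_s^z-1\|_\cH=O(|z|)$.

At an interior vertex, put $Sf=\Av(\ell_{w_v}f)$, so that $\|Sf\|_\cH\le256\kappa_1\|f\|_\cH$. The routing score of $u$ on the menu $zX$ is $b_{uv}+zSr_u^z$. Let $\E_b$ denote the average with the menu-independent weights proportional to $e^{b_{uv}}$. Set
\[
  \bar r=\E_br_u^z,\qquad\Delta_u=r_u^z-\bar r,\qquad\sigma^2=\E_b\|\Delta_u\|_\cH^2 .
\]
After the common factor $e^{zS\bar r}$ is cancelled, the recursion becomes
\[
  r_v^z=\bar r+\frac{\E_b[\Delta_u(e^{zS\Delta_u}-1)]}{\E_b\,e^{zS\Delta_u}} .
\]
By induction, $\|\Delta_u\|_\cH\le1/16$. For $|z|$ below a constant, the denominator is therefore invertible with bounded inverse, and the fraction is holomorphic with norm at most $C|z|\sigma^2$. Since the norm of $\cH$ is a Hilbert norm,
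\[
  \|\bar r-1\|_\cH\le\sqrt{32^{-2}-\sigma^2}\le\tfrac1{32}-16\sigma^2 .
\]
The induction closes once $Cz_0\le16$, a condition that does not involve the graph. The logarithm is bounded using $\|(r_v^z-1)^l\|_\cH\le2^{-l}/16$.
\end{proof}

\begin{lemma}[Continuation along a segment]
\label{lem:strip}
Let $\rho<1$. There is $\eta\in(0,1]$ such that, for every circuit in $\cC(\kappa_0,\kappa_1)$ and all $v,i,X$, the function $z\mapsto\log r_v(i,zX)$ extends holomorphically to
\[
  U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\eta\},
\]
with modulus at most $2\kappa_0+1$.
\end{lemma}

\begin{proof}
Evaluate the circuit formulas at the complex features $zx_j$. The result is holomorphic wherever no denominator vanishes. Fix $t\in[0,1]$. When $\kappa_0|z-t|\le1/2$, each factor $e^{(z-t)w_s^\top x_j}$ has real part at least $1/2$. The source denominators are then nonzero, and the source summaries and the values $r_s$ at $z$ are within $C|z-t|$ of those at $t$.

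Choose $o$ by Lemma~\ref{lem:radius} for the menu $tX$. Fix a constant $\lambda>0$ with $\varrho^2:=\rho^2+\lambda^2e^{4\kappa_0}<1$. The augmented vectors $(y_v,\lambda r_v)$ obey \eqref{eq:rec} with tastes $(w,0)$. At $t$, their source values are real and have norm at most $\varrho$.

By Lemma~\ref{lem:sub}, there is a constant $\eta$ such that, for $|z-t|<\eta$, no denominator vanishes and
\[
  |r_v(i,zX)-r_v(i,tX)|\le e^{-2\kappa_0}/2 .
\]
By \eqref{eq:r-range}, $r_v(i,zX)$ has positive real part, and its principal logarithm has modulus at most $2\kappa_0+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $v$ be the sink. Let $\varphi$ map the unit disk conformally onto $U$ with $\varphi(0)=0$, and put $\zeta_1=\varphi^{-1}(1)$. Neither depends on the circuit. Since $U$ lies in the disk of radius $2$, the Schwarz lemma gives $|\varphi(\zeta)|\le2|\zeta|$. For $|\zeta|<z_0/2$, Lemma~\ref{lem:origin} and Cauchy's estimate then give
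\[
  \log r_v^{\varphi(\zeta)}=\sum_{l\ge0}g_l\zeta^l,
  \qquad
  \|g_l\|_\cH\le(2/z_0)^l .
\]
For each $(i,X)$, Lemma~\ref{lem:strip} continues the corresponding scalar function to the whole unit disk, with modulus at most $2\kappa_0+1$. Hence $|g_l(i,X)|\le2\kappa_0+1$, and the scalar series at $\zeta_1$ sums to $\log(B\,P(i\mid X))$.

Take $f=\operatorname{Re}\sum_{l\le J}g_l\zeta_1^l$. Since $\cK$ is real, taking real parts does not increase the norm, so $\|f\|_\cH\le(2/z_0)^{J+1}$. The uniform error is at most $(2\kappa_0+1)|\zeta_1|^{J+1}/(1-|\zeta_1|)$. Choosing $J=O(1+\log(1/\epsilon))$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shatter}}

Constants again depend only on $\kappa_0$ and $\kappa_1$. On the menu $(a,-a)$, take $o=0$. A source with taste $w$ has scaled summary $\kappa_1a\tanh(wa)$. The tastes $\pm\kappa_0$ thus give $\pm\varrho(a)$, where
\[
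  \varrho(a)=\kappa_1a\tanh(\kappa_0a).
\]
Choose $a_0<1$ with $\varrho(a_0)=(1+\rho)/2$, and consider $a\in[a_0,1]$. We use two elementary operations. An interior vertex with zero taste forms any fixed convex combination of its inputs with positive weights. Negating all tastes in a copy of a circuit negates its summary on these menus. Vertices that do not lead to the final sink are discarded.

\paragraph{The amplifier.}
Fix $\beta\ge0$ with $e^{-\beta}=\min\{1,(\rho-1)/4\}$. Write $\varrho=\varrho(a)$ and $\lambda=e^{-\beta-\varrho}$, so that
\begin{equation}
  0<\lambda<1,\qquad\varrho-1-\lambda\ge(\rho-1)/4 .
  \label{eq:gap}
\end{equation}
Given a vertex with scaled summary $y\in[-\varrho,\varrho]$, add three vertices. The first has taste $-\kappa_1$ and receives $y$ with bias $0$ and the source $+\varrho$ with bias $-\beta$. The second has taste $+\kappa_1$ and receives $y$ with bias $0$ and the source $-\varrho$ with bias $-\beta$. The third averages these two. None of these parameters depends on $a$. The output is
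\[
  F(y)=y+\tfrac12\bigl[g(\varrho-y)-g(\varrho+y)\bigr],
  \qquad g(s)=\frac{s}{1+e^{\beta+s}} .
\]
The map $F$ is odd. It is increasing on $[-\varrho,\varrho]$ because $g'<1$ on $[0,\infty)$. Combining the two fractions gives
\begin{equation}
  F(y)-y=\frac{\lambda\,(\varrho-\psi(y))\sinh y}{(1+\lambda e^y)(1+\lambda e^{-y})},
  \qquad
  \psi(y)=(1-\lambda)\,y\coth y+\lambda\,y\coth\frac y2 .
  \label{eq:F}
\end{equation}
The function $y\coth y$ is convex and increasing on $[0,\infty)$, and satisfies $y<y\coth y\le1+y^2/3$. So $\psi$ is convex and increasing, with $\psi(0)=1+\lambda$ and $y<\psi(y)\le1+\lambda+y^2/3$. By \eqref{eq:gap}, the equation $\psi(y)=\varrho$ has a unique positive root $y^*=y^*(a)$, and
\begin{equation}
  y_{\min}:=\tfrac12\sqrt{3(\rho-1)}\le y^*<\varrho .
  \label{eq:ystar}
\end{equation}

Call $s=y/y^*(a)$ the \emph{signal} of a vertex. For $0\le s\le1$, convexity gives $\varrho-\psi(y)\ge(\varrho-1-\lambda)(1-s)$. The denominator in \eqref{eq:F} is at most $4$. Since $F$ is increasing and fixes $y^*$, the output signal $s'$ satisfies
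\[
  s+c\,s(1-s)\le s'\le1,
  \qquad c=e^{-\beta-\rho}(\rho-1)/16 .
\]
Each round thus multiplies the odds $s/(1-s)$ by at least $1+c$. We obtain the following \emph{restoration property}. Given any constant $c_1>0$, a chain of $O(\log N)$ amplifiers takes every signal with $c_1/N\le|s|\le1$ to a signal of the same sign with $1-1/(2N)\le|s|\le1$, simultaneously for all $a\in[a_0,1]$.

\paragraph{Threshold signals.}
The function
\[
  \theta(a)=\frac{\tanh(\kappa_0a/2)}{\tanh(\kappa_0a)}
  =\frac{1+\tanh^2(\kappa_0a/2)}2\in(\tfrac12,1)
\]
is strictly increasing. Divide $[\theta(a_0),\theta(1)]$ into $N$ equal intervals with endpoints $\theta_0<\cdots<\theta_N$. Choose $a_i$ so that $\theta(a_i)$ is the midpoint of the $i$th interval.

Put $c_2=\min\{1/4,\,y_{\min}/\rho\}$. For $j=0,\ldots,N$, mix the sources with tastes $\kappa_0$, $-\kappa_0/2$, and $0$, using the weights $c_2\theta_j$, $c_2$, and $1-c_2-c_2\theta_j$. The resulting scaled summary is $c_2\varrho(a)(\theta_j-\theta(a))$. At $a_i$, its signal has magnitude between $\Omega(1/N)$ and $1$, and is positive exactly when $i\le j$. Restoration gives a signal $s_j\in[-1,1]$ that is within $1/(2N)$ of $+1$ for $i\le j$, and within $1/(2N)$ of $-1$ for $i>j$.

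\paragraph{An arbitrary pattern.}
Using negated copies, form the uniform mixture with signal
\[
  \frac1{2N}\sum_{j=1}^N\chi_j(s_j-s_{j-1}).
\]
At $a_i$, this is within $1/(2N)$ of $\chi_i/N$. A second restoration gives a signal with sign $\chi_i$ and magnitude in $[1-1/(2N),1]$. The total depth is $O(\log N)$.

A scaled summary $y$ corresponds to the probability $\frac12+y/(2\kappa_1a)$ for item $1$. The theorem follows with $\gamma_i=y^*(a_i)/(2\kappa_1a_i)$, which lies in $[\gamma,\frac12]$ by \eqref{eq:ystar}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The learner.}
We use online gradient descent \citep{zinkevich2003} on the real functions in $\cH$. The $t$th observation gives the convex loss $L_t(f)=-\log P_f(I_t\mid X_t)$, with gradient
\[
  \nabla L_t(f)=\sum_jP_f(j\mid X_t)\,\cK(\cdot,(j,X_t))-\cK(\cdot,(I_t,X_t)).
\]
Its squared norm is at most $8$. Set $f_1=0$ and $f_{t+1}=f_t-n^{-1/2}\nabla L_t(f_t)$. Output $\widehat P=P_{\bar f}$, where $\bar f=n^{-1}\sum_{t\le n}f_t$. The computation needs only the kernel values among the at most $nB$ observed item--menu pairs, which gives the stated operation count.

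For every real $f\in\cH$, convexity gives
\[
  \|f_{t+1}-f\|_\cH^2\le\|f_t-f\|_\cH^2-2n^{-1/2}\bigl(L_t(f_t)-L_t(f)\bigr)+8/n .
\]
Sum over $t$, take expectations, and apply Jensen's inequality:
\begin{equation}
  \E L_\cD(\widehat P)\le L_\cD(P_f)+\frac{\|f\|_\cH^2+8}{2\sqrt n}.
  \label{eq:ogd}
\end{equation}
Suppose that $e(i,X)=f(i,X)-\log(B\,P(i\mid X))$ satisfies $|e|\le\epsilon$. We have
\[
  \log\frac{P(i\mid X)}{P_f(i\mid X)}=\log\E_{J\sim P(\cdot\mid X)}\exp e(J,X)-e(i,X).
\]
Therefore
\begin{equation}
  L_\cD(P_f)-L_\cD(P)\le
  \begin{cases}
    2\epsilon&\text{for every }\cD,\\
    \epsilon^2/2&\text{if $P$ generates the choices,}
  \end{cases}
  \label{eq:bias}
\end{equation}
where the second case is Hoeffding's lemma.

\paragraph{Upper bounds.}
If $\rho<1$, combine \eqref{eq:ogd} and \eqref{eq:bias} with Theorem~\ref{thm:kernel} at $\epsilon=n^{-1/(4\nu+2)}$. This proves (a), and also (b) in this range.

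Now let $\rho\ge1$ and fix $0<t<1/\rho$. For $P\in\cC(\kappa_0,\kappa_1)$, the model $X\mapsto P(\cdot\mid tX)$ is the same circuit with all tastes multiplied by $t$. It belongs to $\cC(t\kappa_0,t\kappa_1)$, and $t\kappa_1\tanh(t\kappa_0)\le t\rho<1$. For every $\epsilon_1\in(0,1]$, Theorem~\ref{thm:kernel} thus gives a function $f$ within $\epsilon=\omega(1-t)+\epsilon_1$ of $\log(BP)$. Its norm is bounded independently of $P$. Letting $n\to\infty$ in \eqref{eq:ogd} gives $\cE_\infty\le2\epsilon$ and $\cE_\infty^0\le\epsilon^2/2$. Finally, let $\epsilon_1\downarrow0$ and $t\uparrow1/\rho$. Since $1-1/\rho\le\rho-1$, Theorem~\ref{thm:stability}(b) yields both upper bounds in (b).

\paragraph{Lower bounds.}
Let $\rho>1$, and apply Theorem~\ref{thm:shatter} with $N=\lceil4n/\gamma\rceil\ge4n$. Draw $\chi$ uniformly from $\{\pm1\}^N$, and draw menus uniformly from $X_1,\ldots,X_N$. An independent test menu appears in the sample with probability at most $n/N$. It suffices to bound the excess NLL on average over $\chi$.

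For $\cE_n$, let the choice from $X_i$ be item $1$ if $\chi_i=1$, and item $2$ otherwise. On an unseen menu the choice is a fair coin given the sample. Every learner therefore has average NLL at least $(1-\gamma/4)\log2$. The circuit $P_\chi$ gives the chosen item probability at least $(1+\gamma)/2$. Since $\gamma\le1/2$,
\[
  \cE_n\ge\log(1+\gamma)-\frac\gamma4\log2\ge\frac\gamma2=\frac{\sqrt{3(\rho-1)}}{8\kappa_1}.
\]

For $\cE_n^0$, let $P_\chi$ generate the choices. Let $\widehat\chi_i$ be the sign of $\widehat P(1\mid X_i)-\frac12$, with ties broken arbitrarily. Consider first an ideal sample, in which item $1$ has probability exactly $\frac12+\chi_i\gamma_i$ on $X_i$. This sample carries no information about $\chi_i$ for an unseen menu. Hence $\widehat\chi_i\ne\chi_i$ at the test menu with probability at least $\frac12(1-n/N)\ge3/8$.

The ideal and actual samples can be coupled to differ with probability at most $n/(4N)\le1/16$. The actual error probability is therefore at least $1/4$. When the sign is wrong, $|\widehat P(1\mid X_i)-P_\chi(1\mid X_i)|\ge\gamma/2$, and Pinsker's inequality gives conditional excess NLL at least $\gamma^2/2$. Conditional excess NLL is always nonnegative here, so
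\[
  \cE_n^0\ge\frac{\gamma^2}8=\frac{3(\rho-1)}{128\,\kappa_1^2}.
\]
Both bounds hold for every $n$, and both use only circuits of depth $O(\log N)=O_{\kappa_0,\kappa_1}(\log2n)$. \qed

\end{document}
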